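# Reducing Missing Data Models to Randomized Experiments: No Asymptotic Loss under Product-Rate and Bracketing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on an outcome missing at random is usually developed one parameter at a time, from an influence function. We show that the data can instead be converted into data with known observation probabilities. Our procedure uses initial estimators of the propensity score and the conditional outcome density, fitted on an independent sample. It replaces the covariates by a stratum label and discards some outcomes. Suppose that the log propensity score has uniform error $\varepsilon=o(1/\log n)$, the outcome distribution has Hellinger error $\delta$, and $\varepsilon\delta=o(n^{-1/2})$. Suppose also that the estimated scores are at least $1/n$, and that the estimated densities lie in a fixed class with finite $L_1$ bracketing numbers. Then the output is within $o(1)$ in total variation of a stratified randomized experiment whose observation probabilities are asymptotically equal to the true propensity scores. Every test and confidence set for that experiment therefore carries over, with or without an influence function. Under strict overlap and $\delta\to0$, the post-stratified quantiles of the output attain the efficiency bound. We show that the product rate cannot be weakened, and that some restriction on the initial estimators is unavoidable.

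*Key words:* Quantile effects, double robustness, comparison of experiments, subclassification, Bernoulli factory.

## 1 Introduction

Quantiles are a natural target when an outcome is heavy tailed. Díaz (2015) turned to them in an observational study of advertiser spending, where the effect on the mean may have an infinite efficiency bound. He constructed a targeted maximum likelihood estimator of one quantile and used it to test for a shift in location.

In a randomized study the analyst would have many more options. There are exact rank tests, order-statistic intervals, robust estimators of a heavy-tailed mean, and estimators of a mode or a tail index. In an observational study each needs its own doubly robust version, and the usual construction requires an influence function that many of these targets lack. We ask whether confounding can be removed once, from the data themselves, and at what cost.

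Our main result gives conditions under which the asymptotic cost is zero. Let $\varepsilon$ be the uniform error of the estimated log propensity score, assumed to be below a known constant. Let $\delta$ be the Hellinger error of the estimated outcome distribution. Theorem 1 converts $n$ observations into a data set within total variation distance of order

$$\varepsilon\sqrt{n\delta^2+I\log n}+1/n$$

of a stratified randomized experiment on $n$ units. The quantity $I$ measures how much the *estimated* outcome distribution reveals about the covariates and the strata. It can be finite for arbitrary outcome spaces, and the true distribution need not be smooth.

Under the rate and bracketing conditions in the abstract, the distance tends to zero and only a vanishing fraction of the observed outcomes is lost (Corollary 1). With strict overlap and $\delta\to0$, a single estimated distribution is then efficient for every bounded linear functional and every quantile at which the density is positive (Corollary 2). Thus a product rate condition, which ordinarily yields the limit law of one estimator, here yields the joint law of an entire experiment.

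Section 2 reviews earlier work. Section 3 sets up the problem and gives the identity behind the method. Section 4 contains the procedure, its properties, and the two-arm version. Section 5 gives lower bounds, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Related Work

Efficient estimators of quantiles are given by Firpo (2007), Díaz (2015), Kallus et al. (2024) and Wu et al. (2026). Chernozhukov et al. (2018) treat parameters with an orthogonal score, and Foster and Syrgkanis (2023) treat risk minimization. Luedtke and Fukumizu (2025) train generative models with a doubly robust loss. They bound the error of the fitted distribution through the complexity of the model, whereas we control the joint law of order $n$ outcomes.

Rejection sampling (Zadrozny et al., 2003) and weighted resampling (Thams et al., 2023) do produce data to which arbitrary procedures can be applied. They rely on the weights alone, so their error is first order in $\varepsilon$.

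Subclassification aims to reproduce a stratified experiment (Rosenbaum and Rubin, 1983). It can also use predicted outcomes (Hansen, 2008), and matching on both scores is doubly robust (Antonelli et al., 2018). However, the imbalance left by inexact matches can invalidate randomization inference (Guo and Rothenhäusler, 2023). Finer strata do not solve this problem for rich classes of outcome distributions. For densities of bounded variation, $n$ strata achieve a within-stratum diameter only of order $1/\log n$. We use coarse strata and remove the remaining imbalance by randomized rejection.

Our criterion is that of Le Cam (1964). The construction uses three existing tools: Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005), soft local times (Popov and Teixeira, 2015), and the splitting of a kernel into a common part and a remainder (Nummelin, 1978). The lower bounds use random sign perturbations in the manner of Robins and Ritov (1997), within the fixed-estimator framework of Balakrishnan et al. (2023).

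## 3 Notation and Estimation Problem

We observe $n\ge2$ independent copies of $(X,M,MY)$, where $Y$ and $M\in\{0,1\}$ are independent given $X$. Both $X$ and $Y$ take values in standard Borel spaces. Let $e(x)=P(M=1\mid X=x)$, let $G(\cdot\mid x)$ be the conditional law of $Y$, and let $F$ be its marginal law.

We treat the initial estimators $\hat e>0$ and $\hat G$ as fixed. We assume that $\hat G$ has a finite, jointly measurable density $\hat g(y\mid x)$ with respect to a $\sigma$-finite measure $\lambda$. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, the errors are

$$\varepsilon=\sup_x\left|\log\frac{e(x)}{\hat e(x)}\right|,\qquad \delta^2=E\left\{e(X)\,H^2\big(G(\cdot\mid X),\hat G(\cdot\mid X)\big)\right\}.$$

Let $Z=z(X)$ take finitely many values. The stratification has *defect* $\beta\in(0,1]$ if there are known functions $l_z\ge0$ with

$$\hat g(y\mid x)\ge l_{z(x)}(y),\qquad \int l_z\,d\lambda\ge1-\beta .$$

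Every stratification has defect 1. Let $\hat e_z$ be the infimum of $\hat e$ on stratum $z$. Let $\nu_z$ and $F_z$ be the laws of $X$ and $Y$ given $Z=z$. Define

$$\hat f_z(y)=\int\hat g(y\mid x)\,\nu_z(dx),\qquad k_z(x,y)=\frac{\hat g(y\mid x)}{\hat f_z(y)},$$

$$I_z=\int k_z\,d(\nu_z\otimes\hat G),\qquad I=\sum_zI_z .$$

Then $1\le I_z\le\int\sup_{x:z(x)=z}\hat g(y\mid x)\,\lambda(dy)$.

Given known probabilities $\pi_z$, the *randomized experiment* $P^\circ$ is the law of $(Z,M^\circ,M^\circ Y)$ in which $M^\circ\sim\text{Bernoulli}(\pi_Z)$ and $Y\sim F_Z$ are independent given $Z$. Its outcome has marginal law $F$. We want to produce $n$ independent draws from $P^\circ$, with $\pi_Z$ close to $e(X)$.

Consider one stratum and omit the index $z$. Rejection sampling based on $\hat e$ gives covariates with a law $\mu$ that differs from the desired law $\nu$. Write

$$\rho=\frac{d\mu}{d\nu},\quad \Lambda=\frac{\sup\rho}{\inf\rho},\quad Q=\nu\otimes G,\quad \hat Q=\nu\otimes\hat G,\quad F_\mu=\int G\,d\mu .$$

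The first lemma corrects $F_\mu$ by a function of the outcome alone.

**Lemma 1 (Double Robustness).** *Let $0\le\check g\le\hat g$ and $\check Q(dx,dy)=\check g(y\mid x)\nu(dx)\lambda(dy)$. Put*

$$r(y)=\frac{\int\check g(y\mid x)\,\mu(dx)}{\int\check g(y\mid x)\,\nu(dx)},\tag{1}$$

*with $r(y)=1$ if the denominator is $0$ or $\infty$. Let $F^r$ be the probability measure proportional to $F_\mu(dy)/r(y)$. If $|\check Q|$ denotes total mass, then*

$$\chi^2(F^r,F)\le16\Lambda^2(\Lambda-1)^2\left\{H^2(Q,\hat Q)+1-|\check Q|\right\}.$$

The function $r$ is unknown. An estimate of it would have an error shared by all accepted outcomes, and that error is visible in a sample of size proportional to $n$. We therefore never estimate $r$. We instead toss a coin with success probability exactly proportional to $1/r(y)$.

**Lemma 2 (Nacu and Peres, 2005, Theorem 2 and Proposition 21).** *Let $f$ be real analytic on a closed interval in $(0,1)$, with values in $(0,1)$. There is an algorithm that turns independent $p$-coins into an $f(p)$-coin for every $p$ in the interval. The number of tosses has exponential tails, uniformly in $p$.*

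## 4 Reduction to a Randomized Experiment

Fix a known bound $B\ge\varepsilon$ with $B>0$, and a tolerance $\gamma\in(0,1)$. Put

$$\Gamma=e^{2B},\qquad s=(1-\gamma)^{1/3},\qquad a=s/\Gamma .$$

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(B,\gamma,\beta)$.

We begin with one stratum in which $1/\Gamma\le\rho\le\Gamma$. The inputs, all independent, are three samples of size $N$ from $\nu$, two samples of size $N$ from $\mu\otimes G$, and $m$ *candidates* $Y_1,\dots,Y_m$ from $F_\mu$. Fix $K\ge1$, and put $R=4K$ and $d(x,y)=\hat g(y\mid x)-l(y)$. We write $\mathbb P_N$ for an average over the sample in use.

1. *Normalize.* Using the first $\nu$-sample, let $t(y)$ be the smallest $t\ge0$ such that
$$t\,l(y)+\mathbb P_N\min\{t\,d(X,y),R\}\ge1 .$$
Set $t(y)=0$ if there is none. Put $u_0(x,y)=\min\{t(y)d(x,y),R\}$.

2. *Trim.* Using the outcomes in the first $\mu$-sample, let $O=\{x:\mathbb P_Nu_0(x,Y)>34\Gamma\beta\}$. Put $u(x,y)=u_0(x,y)1\{x\notin O\}$. Using the second $\nu$-sample, call $y$ *active* if $t(y)l(y)+\mathbb P_Nu(X,y)\ge1/16$.

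3. *Build a pool.* From each remaining sample take an independent Poisson$(N/2)$ number of covariates, capped at $N$. Label those from $\nu$ by 0 and those from $\mu$ by 1. Give them independent uniform heights $V_i\in(0,1)$. Initialize the function $L\equiv0$.

4. *Toss a coin at $y$.* Each pool member with $u(X_i,y)>0$ arrives at time $\{V_i-L(X_i)\}/u(X_i,y)$. An artificial member, whose label is a fair coin, arrives at an independent exponential time with rate $Nt(y)l(y)$. Report the label of the first arrival and remove that member. If it arrived at time $\xi$, replace $L$ by $L+\xi u(\cdot,y)$.

5. *Accept or reject.* Process the candidates in order. Accept an inactive candidate with probability $a$. For an active candidate $Y_j$, repeat Step 4 at $Y_j$ and feed the labels to the algorithm of Lemma 2. Label 0 counts as a success, and $f(p)=ap/(1-p)$ on $[1/(1+\Gamma),\Gamma/(1+\Gamma)]$. Reject if a toss has no arrival.

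With an unlimited pool, Step 4 has success probability $1/\{1+r(y)\}$, so Step 5 accepts with probability $a/r(y)$. Two features keep the pool small. The artificial member supplies the common part $l$ without using any data. The function $L$ records exactly what earlier tosses revealed, so that members who were not selected can be used again.

**Proposition 1 (One Stratum).** *There is $C_1=C_1(B,\gamma)\ge1$ with the following property. Suppose $m\le N/(C_1\beta)$ and $4K\le N$. Then there are a function $r$ with values in $[1/\Gamma,\Gamma]$, determined by the samples in Steps 1–2, and indicators $S_1,\dots,S_m$ on an extended probability space, such that:*

*(i) given those samples, the pairs $(Y_j,S_j)$ are i.i.d. with $P(S_j=1\mid Y_j)=a/r(Y_j)$;*

*(ii) the $S_j$ equal the decisions of Step 5 with probability at least $1-CN^2e^{-cN/K}$;*

*(iii) $E\chi^2(F^r,F)\le C(\Lambda-1)^2\{H^2(Q,\hat Q)+\hat Q(k>K)+e^{-cN/K}\}$.*

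We now combine the strata. Let $n_z$ be the number of units in stratum $z$, and put

$$w_z=n_z\hat e_z,\qquad K_z=\frac{w_z}{C_*\log n},\qquad \kappa=\frac{(1-\gamma)e^{-5B}}{1+9C_1\beta},\qquad \pi_z=\kappa\hat e_z .$$

Here $C_*$ is a sufficiently large constant depending on $(B,\gamma,\beta)$. Every unit keeps its stratum label.

- *Small strata ($K_z<1$).* Retain each observed outcome with probability $\pi_z/\hat e(X_i)$.
- *Large strata ($K_z\ge1$).* Put $m=\lfloor se^{-B}w_z/(1+9C_1\beta)\rfloor$ and $N=\lceil C_1\beta m\rceil$. Reserve the covariates of the first $3N$ units as the $\nu$-samples. Keep each other observed unit with probability $\hat e_z/\hat e(X_i)$. The first $2N+m$ kept units provide the $\mu$-samples and the candidates. Run Steps 1–5 with $K=K_z$. Finally, draw new indicators $M_i^\circ\sim\text{Bernoulli}(\pi_z)$ for all $n_z$ units, and give the accepted candidates, in order, to those with $M^\circ_i=1$.

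If any of these steps runs short of units, the output is arbitrary.

**Theorem 1 (Reduction).** *Assume $\varepsilon\le B$ and that the stratification has defect $\beta$. The law $\mathcal L$ of the output satisfies*

$$\mathrm{TV}\{\mathcal L,(P^\circ)^n\}\le C\varepsilon\sqrt{n\delta^2+I\log n}+C/n .\tag{2}$$

*More precisely, given $Z_1,\dots,Z_n$, the distance is at most*

$$C\varepsilon\Big\{\sum_zw_z(\delta_z^2+\tau_z)\Big\}^{1/2}+C/n .\tag{3}$$

*Here $\delta_z^2=H^2(\nu_z\otimes G,\nu_z\otimes\hat G)$. We set $\tau_z=(\nu_z\otimes\hat G)(k_z>K_z)$ in large strata and $\tau_z=1$ in small strata.*

Consequently, any test, confidence set, or estimator with loss in $[0,1]$ has the same risk on the output as in the experiment, up to the bound (2). The theorem needs no moments of $Y$ and no fixed lower bound on $e$.

The bound (3) also gives double robustness in the classical sense. The distance is $O(1/n)$ if $\hat e=e$. It is also $O(1/n)$ if $\hat G=G$, provided that $\varepsilon\le B$, all strata are large, and $k_z\le K_z$.

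### 4.1 Initial Estimators

The choice $\beta=1$ requires no stratification. If $\hat e\ge\eta$, a single stratum yields at least $\kappa\eta n$ outcomes on average, and their joint law is within (2) of that of independent draws from $F$. For a histogram estimator with $J$ bins, such as the convex combinations of histograms in Díaz (2015, Appendix B), we have $I\le J$.

To bring $\kappa$ close to one, we stratify on $\hat g$. A class of densities has *finite bracketing numbers* if, for every $\beta>0$, it is covered by finitely many brackets $[l,U]$ with $\int(U-l)\,d\lambda\le\beta$. An example is the class of densities on $\mathbb R$ with total variation at most a constant and a fixed integrable envelope (see van der Vaart and Wellner, 1996, Theorem 2.7.5). The envelope may have Cauchy tails, and the dependence on $x$ is unrestricted.

**Corollary 1 (No Asymptotic Loss).** *Assume that*

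*(i) all the densities $\hat g_n(\cdot\mid x)$ lie in a fixed class with finite bracketing numbers;*

*(ii) $\hat e_n\ge1/n$;*

*(iii) the errors are at most given numbers $\varepsilon_n,\delta_n$, with $\varepsilon_n\log n\to0$ and $\sqrt n\,\varepsilon_n\delta_n\to0$.*

*Then the tuning constants and strata can be chosen, with $O(\log^2n)$ strata and defect tending to zero, so that*

$$\mathrm{TV}\{\mathcal L,(P^\circ)^n\}\to0\qquad\text{and}\qquad\sup_x\left|\frac{\pi_{z(x)}}{e(x)}-1\right|\to0 .$$

*The convergence is uniform over the distributions satisfying (iii).*

Replacing $X$ by $Z$ also costs no efficiency. Let $\tilde F=\sum_z(n_z/n)\tilde F_z$, where $\tilde F_z$ is the empirical law of the output outcomes in stratum $z$, or any fixed law if there are none. The efficiency bound for $Fh=\int h\,dF$ is

$$\sigma^2(h)=E\left[\frac{\operatorname{Var}\{h(Y)\mid X\}}{e(X)}\right]+\operatorname{Var}\left[E\{h(Y)\mid X\}\right].$$

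**Corollary 2 (Efficiency).** *In Corollary 1, let the true distribution be fixed with $e\ge\eta>0$, and let $\delta_n\to0$. For every bounded measurable $h$,*

$$\sqrt n(\tilde Fh-Fh)\rightsquigarrow N\{0,\sigma^2(h)\}.$$

*Suppose also that $Y$ is real and that $F$ has derivative $f(\theta_q)>0$ at its $q$-th quantile $\theta_q$. Then the $q$-th quantile $\tilde\theta_q$ of $\tilde F$ satisfies*

$$\sqrt n(\tilde\theta_q-\theta_q)\rightsquigarrow N\left\{0,\ \sigma^2\big(1_{(-\infty,\theta_q]}\big)/f(\theta_q)^2\right\}.$$

This is the efficient variance in Díaz (2015). Here one distribution attains it at all such levels $q$, so the estimated quantiles cannot cross.

### 4.2 Causal Effects and the Location-shift Hypothesis

Now let $T\in\{0,1\}$ be a treatment that is ignorable given $X$, with potential outcomes $Y^1$ and $Y^0$. Put $e^1=P(T=1\mid X)$ and $e^0=1-e^1$, and similarly $\hat e^0=1-\hat e^1$. Let $\varepsilon$ be the larger of the two log errors. Let $\delta^2$ and $I$ be summed over the arms.

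**Corollary 3 (Two Arms).** *Assume $\varepsilon\le B$, $\eta\le\hat e^1\le1-\eta$, and that the stratification has defect $\beta$ for both arms. Consider the experiment that assigns a unit in stratum $z$ to arm $t$ with probability $\kappa\hat e^t_z$ and otherwise records no outcome. The data can be converted into this experiment with error at most (2), where $C$ also depends on $\eta$. If the conditions of Corollary 1 hold in both arms, the error and the fraction of unassigned units can both be made to vanish.*

Under the hypothesis $Y^1=Y^0+b$, every stratified permutation test is exact in that experiment. Applied to the output, it has size at most its nominal level plus (2). Its power differs from its power in the experiment by at most the same amount. If the shift is assumed only for the marginal laws, thinning the experiment to constant assignment probabilities gives an ordinary two-sample problem.

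## 5 Limits of the Reduction

An experiment with all $\pi_z\ge\pi_0$ can be thinned to a Binomial$(n,\pi_0)$ number of independent draws from $F$. It is therefore enough to bound the accuracy of procedures that return $m$ draws. For given initial estimators, let

$$\Delta_m=\inf\ \sup\ \mathrm{TV}(\text{law of the output},F^m).$$

The infimum is over all randomized procedures based on $n$ observations. The supremum is over distributions with errors at most $\varepsilon$ and $\delta$.

**Theorem 2 (Lower Bounds).** *Let $\varepsilon,\delta\in(0,1]$. There are universal constants $c,C$ such that the following hold, with $\hat e\equiv1/2$ and $I$ computed for a single stratum.*

*(a) There is an estimator $\hat G$ with $I=1$ for which $\Delta_m\ge c\min(1,\sqrt m\,\varepsilon\delta)$.*

*(b) For $m\le n$ and every integer $D\ge Cn^2/m$, there is an estimator $\hat G$ with $I=D$ for which $\Delta_m\ge1/2$ whenever $\min(\varepsilon,\delta)\ge C/\sqrt m$.*

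For $m$ proportional to $n$, part (a) shows that the term $\sqrt n\,\varepsilon\delta$ in (2) has the right order. Part (b), with $\varepsilon=\delta=n^{-1/3}$, shows that the product rate alone is not sufficient. The conversion can be impossible once $I$ is a large multiple of $n$.

## 6 Concluding Remarks

Under the conditions of Corollary 1, the analysis of data missing at random separates into two tasks. The first uses the initial estimators and does not depend on the target. The second is the analysis of a stratified randomized experiment.

The result has limitations. Uniform error for the propensity score and Hellinger error for the outcome distribution are stronger measures than the $L_2$ errors needed for one quantile. The output retains $Z$ but not $X$. If the initial estimators are fitted on part of the study, that part must be a vanishing fraction for the loss to vanish. The constants are large, and we have not studied performance at practical sample sizes. Finally, we do not claim that the dependence on $I$ in (2) is sharp.

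## Appendix A: Proofs

### A.1 Lemma 1

Put $\phi(x,y)=\rho(x)/r(y)-1$ and $F^*(dy)=F_\mu(dy)/r(y)$. Since $r$ lies between $\inf\rho$ and $\sup\rho$, we have $|\phi|\le\Lambda-1$ and $dF^*/dF\ge1/\Lambda$.

The signed measure $F^*-F$ is the $Y$-marginal of $\phi Q$. By (1), the $Y$-marginal of $\phi\check Q$ is zero. Hence $F^*-F$ is also the $Y$-marginal of $\phi(Q-\check Q)$.

Let $S=Q+\check Q$ and $U=d(Q-\check Q)/dS$, so that $\int U^2dS\le2H^2(Q,\check Q)$. A bar denotes a conditional mean given $y$ under $S$. With respect to the $Y$-marginal of $S$, the density of $F$ is $p=(1+\bar U)/2$, and that of $F^*-F$ is $\overline{\phi U}$.

Where $p\ge1/4$,

$$(\overline{\phi U})^2/p\le4(\Lambda-1)^2\,\overline{U^2}.$$

Where $p<1/4$, we use $|\overline{\phi U}|\le(\Lambda-1)p$ and $p\le\bar U^2$ to obtain the same bound. Therefore

$$\int(dF^*/dF-1)^2dF\le8(\Lambda-1)^2H^2(Q,\check Q).$$

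Normalizing $F^*$ multiplies this bound by at most $\Lambda^2$. Finally, $\check Q\le\hat Q$ gives $H^2(Q,\check Q)\le2H^2(Q,\hat Q)+2(1-|\check Q|)$. ∎

### A.2 Proposition 1

We use Chernoff's bounds in the following form. Let $W$ be a nonnegative constant plus an average of $N$ i.i.d. variables in $[0,R]$. Then

$$P(W\le EW/2)\le e^{-N\,EW/(8R)},\qquad P(W\ge2w)\le e^{-Nw/(3R)}\quad\text{for }w\ge EW .\tag{4}$$

Write

$$\omega=e^{-\beta N/(96R)},\qquad \tau=\hat Q(k>K),\qquad \zeta=H^2(Q,\hat Q)+\tau+\omega,$$

and let $\hat F$ be the law with density $\hat f$.

**The normalization.** Let

$$\psi_y(t)=t\,l(y)+\int\min\{t\,d(x,y),R\}\,\nu(dx).$$

This function is continuous and nondecreasing, with $\psi_y(t)\le t\hat f(y)$. Call $y$ *regular* if $0<\hat f(y)<\infty$ and $\int k1\{k>K\}\,d\nu\le1/2$. By Markov's inequality, the irregular points have $\hat F$-mass at most $2\tau$.

If $t\le4/\hat f(y)$, no truncation occurs where $k\le K$. For regular $y$ this gives $\psi_y\{4/\hat f(y)\}\ge2$. Also $\psi_y[1/\{2\hat f(y)\}]\le1/2$. Let $E_y$ be the event that $y$ is regular and $1/2\le t(y)\hat f(y)\le4$. By (4),

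$$\int P(E_y^c)\,\hat F(dy)\le2\tau+2\omega .\tag{5}$$

Now take any $y$ and $w\ge2$. If $\psi_y\{t(y)\}>w$, then the empirical version of $\psi_y$ is below 1 at a fixed point where $\psi_y=w$. This has probability at most $e^{-Nw/(8R)}$. Integrating over $w$ and using $R\le N$ gives

$$E\big[\psi_y\{t(y)\}-2\big]_+\le8\omega .\tag{6}$$

**The trimmed covariates.** Define the *demand* at $x$ as $D(x)=\int u_0(x,y)\,F_\mu(dy)$. The inequality $(p-4q)_+\le\frac43(\sqrt p-\sqrt q)^2$ gives

$$F_\mu\le\Gamma F\le\Gamma(4\hat F+F^+),$$

where $F^+$ is a measure of mass at most $\frac43H^2(Q,\hat Q)$. On $E_y$ we have $u_0\le4d/\hat f$, and $\int d(x,y)\,\lambda(dy)\le\beta$. Hence $D(x)\le16\Gamma\beta+\Gamma D_1(x)$, where

$$D_1(x)=4\int u_0(x,y)1_{E_y^c}\,\hat F(dy)+\int u_0(x,y)\,F^+(dy).$$

Since $\int u_0(x,y)\,\nu(dx)\le\psi_y\{t(y)\}$, (5) and (6) give $E\int D_1\,d\nu\le C\zeta$.

Condition on the first $\nu$-sample. If $D_1(x)\le\beta$, then $D(x)\le17\Gamma\beta$, and $P(x\in O)\le\omega$ by (4). Markov's inequality for $D_1$ and a second use of (4) give

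$$E\nu(O)\le C\zeta,\qquad P\{x\notin O,\ D(x)>68\Gamma\beta\}\le\omega\quad\text{for every }x.\tag{7}$$

**The active outcomes.** Let

$$v(y)=t(y)l(y)+\int u(x,y)\,\nu(dx),\qquad o(y)=\int_Ok(x,y)\,\nu(dx).$$

Integrating over $\{x\notin O:k\le K\}$ shows that $v(y)\ge\frac12\{\frac12-o(y)\}$ on $E_y$. Thus $v(y)\ge1/8$ if $E_y$ holds and $o(y)\le1/4$. By (4), such a point is inactive with conditional probability at most $\omega$. Moreover, $\hat F(o>1/4)\le4\nu(O)$. Again by (4),

$$P\{y\text{ is active},\ v(y)<1/32\}\le\omega\quad\text{for every }y.\tag{8}$$

Set $\check g(y\mid x)=l(y)+u(x,y)/t(y)$ for active $y$, and $\check g=0$ otherwise. Define $r$ by (1). Then $\check g\le\hat g$, with equality whenever $E_y$ holds, $y$ is active, $k\le K$ and $x\notin O$. The preceding bounds give $E(1-|\check Q|)\le C\zeta$. Lemma 1 now proves (iii).

**An unlimited pool.** Condition on the samples of Steps 1–2. Let $\Pi$ be a Poisson process of labelled covariates with heights in $(0,\infty)$. Its intensity is $(N/2)\nu$ for label 0 and $(N/2)\mu$ for label 1, times Lebesgue measure. Except with probability $2e^{-N/6}$, the actual pool can be taken to be the part of $\Pi$ with height below 1.

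Define the $S_j$ by running Step 5 on $\Pi$, with one change. An active candidate with $v(Y_j)<1/32$ is accepted with probability $a/r(Y_j)$ by an external coin, without using the pool. By (8), this change is used with unconditional probability at most $m\omega$.

Consider a toss at $y$, and suppose that the remaining points, with heights $V_i-L(X_i)$, form a copy of $\Pi$ independent of the past. This is true initially. Including the artificial member, the first arrivals of labels 0 and 1 compete at rates $(N/2)v(y)$ and $(N/2)v(y)r(y)$. Thus label 0 wins with probability $1/\{1+r(y)\}$. The arrival time $\xi$ is independent of the label and exponential with rate at least $N/64$.

By the strong Markov property at time $\xi$, the remaining points, with their updated heights, again form an independent copy of $\Pi$. This is the soft local time argument of Popov and Teixeira (2015, Section 4). Induction and Lemma 2 prove (i).

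Let $T_j$ be the sum of the arrival times used for candidate $j$. The same argument shows that the pairs $(Y_j,T_j)$ are i.i.d. By the uniform exponential tails in Lemma 2, there is $b=b(B,\gamma)\in(0,1]$ such that

$$E(e^{bNT_j}\mid Y_j)\le2 .\tag{9}$$

**The pool is not exhausted.** Apart from the two exceptional events above, the actual and unlimited runs agree unless the latter selects a point of height above 1.

Put $\mathfrak m=(N/2)(\nu+\mu)$. Given the past, one toss selects such a point with probability

$$\int\!\!\int_0^\infty u(x,y)\,1\{L(x)+t'u(x,y)>1\}\,P(\xi>t')\,dt'\,\mathfrak m(dx).$$

This is the expected increase in $\int(L-1)_+\,d\mathfrak m$ during the toss. Summing over tosses, the probability of any such selection is at most

$$E\int\{L_\infty(x)-1\}_+\,\mathfrak m(dx),\qquad L_\infty(x)=\sum_{j\le m}T_ju(x,Y_j).\tag{10}$$

We have $L_\infty=0$ on $O$. For $x\notin O$ with $D(x)\le68\Gamma\beta$, use $e^{pw}\le1-p+pe^w$ with $p=u(x,Y_j)/R$. Together with (9), this gives

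$$Ee^{bNL_\infty(x)/R}\le\{1+D(x)/R\}^m\le e^{68\Gamma\beta m/R}\le e^{bN/(2R)},$$

provided we take $C_1=136\Gamma/b$. Hence

$$E\{L_\infty(x)-1\}_+\le\frac{R}{bN}\,e^{-bN/(2R)} .$$

For the remaining $x$, (9) gives $EL_\infty(x)\le mR/(bN)$. By (7), each $x$ falls in this last case with probability at most $\omega$.

Since $\mathfrak m$ has mass $N$, the unconditional expectation of (10) is at most $(R/b)\{e^{-bN/(2R)}+m\omega\}$. Adding the exceptional probabilities proves (ii). ∎

### A.3 Theorem 1

Condition on $Z_1,\dots,Z_n$, so that the strata are independent.

In a large stratum, the kept units are i.i.d. from $\mu\otimes G$, with $d\mu/d\nu_z$ proportional to $e/\hat e$. Therefore $1/\Gamma\le\rho\le\Gamma$ and $\Lambda\le e^{2\varepsilon}$. The number kept is binomial with mean at least $e^{-B}(w_z-3N)$. For $C_*$ large,

$$se^{-B}(w_z-3N)\ge m(1+9C_1\beta)-3N\ge m+2N .\tag{11}$$

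Since $s<1$, enough units are kept except with probability $e^{-cw_z}$.

The number of ideal acceptances, $\sum_jS_j$, dominates a Binomial$(m,a/\Gamma)$ variable. The mean of that variable is at least $\kappa w_z/s-1$. The number of outcomes required is binomial with mean $\kappa w_z$. Hence enough are accepted except with probability $Ce^{-cw_z}$.

We have $cw_z\le N\le n$, so $N/K_z\ge cC_*\log n$. Choose $C_*$ so that $4K_z\le N$ and all the exponential terms above and in Proposition 1 are at most $n^{-4}$. There are at most $n$ large strata, so the total failure probability is at most $C/n$.

Replace the output by its ideal version, using external draws on the failure event. Given all samples used in Steps 1–2, the units of this version are independent. In a large stratum, a unit is observed with probability $\pi_z$, and its outcome has law $F_z^r$. Its $\chi^2$ divergence from the corresponding unit of the experiment is $\pi_z\chi^2(F_z^r,F_z)$. By Proposition 1(iii), this has expectation at most

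$$C\hat e_z\varepsilon^2(\delta_z^2+\tau_z+n^{-4}).$$

In a small stratum, the subprobability law of a retained outcome is $\pi_z\int(e/\hat e)\,G\,d\nu_z$. Its density relative to $\pi_zF_z$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Since $1-\pi_z\ge\gamma$, the divergence for one unit is at most $\pi_z(e^\varepsilon-1)^2/\gamma$.

Kullback–Leibler divergence is additive and bounded by $\chi^2$. Pinsker's and Jensen's inequalities therefore give (3).

In large strata, Markov's inequality gives $w_z\tau_z\le C_*I_z\log n$. The same bound holds in small strata because $I_z\ge1$. Finally, $\hat e_Z\le e^Be(X)$ gives $E\sum_zw_z\delta_z^2\le e^Bn\delta^2$. Averaging (3) over the labels proves (2). ∎

### A.4 Corollary 1

Fix $\gamma$, and take $B=\gamma$ and $\beta=\gamma/(9C_1)$. Stratify by $\lfloor\gamma^{-1}\log\hat e(x)\rfloor$ and by the first $\beta$-bracket containing $\hat g(\cdot\mid x)$. If containment holds only almost everywhere, clip $\hat g$ into its bracket, which does not change $\hat G$.

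The positive parts of the lower brackets show that the defect is $\beta$, and the upper brackets show that $I_z\le2$. There are $O(\log n)$ strata. The bound (2) is therefore of order $\sqrt n\,\varepsilon_n\delta_n+\varepsilon_n\log n+1/n$, which tends to zero. Also,

$$\frac{(1-\gamma)e^{-6\gamma}}{1+\gamma}\le\frac{\pi_{z(x)}}{\hat e(x)}\le1 .$$

Letting $\gamma\to0$ sufficiently slowly proves the result. ∎

### A.5 Corollary 2

By Corollary 1, we may work under $(P^\circ)^n$. Let $|h|\le1$, let $J$ be the number of strata, and let $m_z$ be the number of outcomes in stratum $z$. Then

$$\tilde Fh=\frac1n\sum_i\left[F_{Z_i}h+\frac{M_i^\circ}{\pi_{Z_i}}\{h(Y_i)-F_{Z_i}h\}\right]+\mathrm{Rem}.$$

Strata with $m_z=0$ contribute at most $(2/n)\sum_zn_z1\{m_z=0\}$ to the remainder. This has mean $O(J/n)$, since the $\pi_z$ are bounded below.

Given the labels and indicators, the other strata contribute a centered term with variance at most

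$$n^{-2}\sum_{z:\,m_z\ge1}(n_z-m_z/\pi_z)^2/m_z .$$

Each summand has bounded expectation, as is seen by splitting at $m_z=n_z\pi_z/2$ and using Chernoff's bound. Thus $E|\mathrm{Rem}|=O(J/n)=o(n^{-1/2})$, uniformly in $h$.

Within a stratum, the densities $\hat g(\cdot\mid x)$ differ by at most $2\beta\to0$ in $L_1$. Also $EH^2(G,\hat G)\le\delta_n^2/\eta\to0$. Therefore $F_Zh-E\{h(Y)\mid X\}\to0$ in $L_2$, uniformly in $h$. As $\pi_Z/e(X)\to1$ uniformly, the variance of the bracketed term differs from $\sigma^2(h)$ by $o(1)$, uniformly in $h$. That term is bounded, so the Lindeberg theorem gives the first claim.

For the second, apply the same expansion to $h_n=1_{(-\infty,\,\theta_q+t/\sqrt n]}$. We have $\sigma^2(h_n)\to\sigma^2(1_{(-\infty,\theta_q]})$ and $\sqrt n(Fh_n-q)\to tf(\theta_q)$. The claim follows because $\sqrt n(\tilde\theta_q-\theta_q)\le t$ exactly when $\tilde Fh_n\ge q$. ∎

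### A.6 Corollary 3

Call a stratum large if $n_z\ge C_*\eta^{-1}\log n$. In such a stratum, define $m_t$, $N_t$ and $K$ separately for each arm, and reserve disjoint sets of $3N_0$ and $3N_1$ units. Because

$$\hat e_z^tN_{1-t}\le C_1\beta(m_t+1)+1,$$

the inequality between the outer terms of (11) still holds, for $C_*$ large, after subtracting the second reserve.

Given which units are kept and in which arm, the inputs for the two arms are independent. Apply Proposition 1 to each arm, draw new assignments, and distribute the accepted outcomes. The two assignment probabilities sum to at most $\kappa\le1-\gamma$.

In a small stratum, retain a unit of arm $t$ with probability $\kappa\hat e^t_z/\hat e^t(X_i)$. The divergence per unit is at most $(e^\varepsilon-1)^2/\gamma$, and there are at most $CI\log n$ such units. The rest of Appendix A.3 is unchanged. For the last claim, use the common refinement of the two stratifications from Appendix A.4. ∎

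### A.7 Theorem 2

**(a)** Let $X$ be uniform on $[0,1]$ and $\hat G=\text{Bernoulli}(1/2)$. Put $t=\varepsilon/2$ and $w=\delta/2$. Divide $[0,1]$ into $D$ equal cells. Let $\sigma(x)$ equal an independent random sign on the left half of each cell and its opposite on the right half.

Under the first family of distributions,

$$e=(1+t\sigma)/2,\qquad G=\text{Bernoulli}(1/2+w\sigma),$$

so that $F=\text{Bernoulli}(1/2)$. Under the second distribution, $e=1/2$ and $G=F=\text{Bernoulli}(1/2+tw)$. All of these satisfy the error bounds.

If no two units share a cell, averaging the first family over the signs gives exactly the data law of the second. A shared cell has probability at most $n^2/D$. Letting $D\to\infty$, the triangle inequality gives

$$2\Delta_m\ge\mathrm{TV}\{\text{Bernoulli}(1/2)^m,\text{Bernoulli}(1/2+tw)^m\}\ge c\min(1,\sqrt m\,tw).$$

**(b)** Let $X$ be uniform on $\{1,\dots,D\}$ and $Y=(X,S)$ with $S=\pm1$. Under $\hat G$ the sign $S$ is fair, so $I=D$. Put $\alpha=\min(\varepsilon,\delta)/2$. For independent fair signs $\sigma_x$ and $\sigma'_x$, let

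$$e(x)=(1+\alpha\sigma_x)/2,\qquad E(S\mid X=x)=\alpha\sigma'_x .$$

These distributions satisfy the error bounds. Given $m$ outputs, let $\Phi$ be the sum of $2j\sigma_x'-\sigma_x$ over their *distinct* values $(x,j)$.

Suppose first that the outputs are i.i.d. from $F$. A value with $j\sigma'_x=\pm1$ appears with probability $p_\pm=1-\{1-(1\pm\alpha)/(2D)\}^m$. Hence

$$E(\Phi\mid\sigma,\sigma')=2D(p_+-p_-)-(p_++p_-)\sum_x\sigma_x .$$

The first term is at least $2\alpha m(1-m/D)$. The second is centered with variance at most $m^2/D\le m$. Changing one output changes $\Phi$ by at most 6, so the conditional variance is at most $18m$ by the Efron–Stein inequality. For $C$ large, Chebyshev's inequality gives $P(\Phi>3\alpha m/2)\ge0.9$.

Now let the outputs come from any procedure. Given the data and the outputs, the signs remain independent. A summand of $\Phi$ then has conditional mean:

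- $0$ in an empty cell;
- $\alpha$ in a cell containing only one unit, if that unit is unobserved;
- at most $2\alpha-\alpha=\alpha$ in a cell containing only one unit, if that unit is observed.

In a cell with $i\ge2$ units, each sign has conditional mean at most $i\alpha$ in absolute value. That cell therefore contributes at most $6i\alpha$.

Thus the conditional mean of $\Phi$ is at most $\alpha m+6\alpha W$, where $W$ is the number of units that share a cell. We have $EW\le n^2/D\le m/C$, and the conditional variance of $\Phi$ is at most $36m$. For $C$ large, $P(\Phi>3\alpha m/2)\le0.1$.

The total variation distance, averaged over the signs, is therefore at least $0.8$. ∎
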